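# Freezing the Bonus: A Short Analysis of Risk-Sensitive Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit offline reinforcement learning (RL) under the entropic risk measure in linear Markov decision processes (MDPs). Zhang, Lyu, Qiu, Kolar and Zhang (2024) established three suboptimality bounds for this problem, using self-normalized martingale inequalities and a reference-advantage decomposition. We prove all three bounds, for the same algorithms, without either tool. The key observation is that under data coverage the pessimistic bonus is so close to a deterministic function that the analysis may treat it as fixed. The value estimate then has only $2d$ free parameters, and a union bound gives the $\sqrt d$ rate directly. The argument also lowers the required sample sizes and removes one hypothesis from the variance-aware bound.

## 1 Introduction

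When exploration is costly and the spread of outcomes matters, one wants to learn a risk-sensitive policy from logged data. A classical objective is the entropic risk $\beta^{-1}\log\mathbb E[e^{\beta X}]$ of the total reward $X$ (Howard and Matheson, 1972). Zhang et al. (2024) proposed two pessimistic algorithms for this objective in linear MDPs of dimension $d$. They proved a bound of order $d$ without coverage, a bound of order $\sqrt d$ with coverage, and a variance-aware refinement of the latter.

The difficulty in each proof is that the regression target at step $h$ is computed from the trajectories used in that regression. Covering all possible targets resolves this, but loses a factor $\sqrt d$, because the bonus contains a $d\times d$ matrix. The existing proof recovers this factor by splitting the target into the optimal value and a remainder. It treats the two parts separately and runs an induction over two interlocking families of random events. The variance-aware bound repeats this construction with a self-normalized Bernstein inequality. This suggests the following question:

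*Does the sharp analysis need to cover the matrix at all?*

It does not. Under coverage and with $K$ trajectories, the bonus is of order $K^{-1/2}$, and so is its relative fluctuation. It therefore lies within order $1/K$ of a deterministic function. This is finer than the mesh that the covering argument needs, so the net over matrices can be replaced by a single point.

**Contributions.** We derive all three bounds from one concentration lemma. Freezing the bonus (Lemma C.1) replaces the reference-advantage decomposition and its induction over events. Conditioning on the regression design replaces both self-normalized inequalities by the scalar inequalities of Hoeffding and Bernstein. One recursion handles both algorithms and both signs of $\beta$. The only outside results used are the standard facts in Appendix F.

### 1.1 Related Work

The algorithms and bounds studied here are those of Zhang et al. (2024), whose shifting and scaling transformation builds on Fei et al. (2021a,b). The pessimism argument is due to Jin et al. (2021), and the covering of value estimates to Jin et al. (2020). We retain both ideas. Xiong et al. (2023) developed the reference-advantage analysis for risk-neutral offline linear MDPs. Variance-weighted regression in RL comes from Zhou et al. (2021), Min et al. (2021) and Yin et al. (2022).

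Several earlier arguments are close to our freezing step. Wagenmaker et al. (2022, Lemma C.2) save a factor $\sqrt d$ by avoiding the union bound over the bonus matrix, in an algorithm that collects separate data for each step. Cassel and Rosenberg (2024) hold the bonus fixed over epochs of an online algorithm. Empirical and population inverse covariances are compared by Zanette et al. (2021) and Luo et al. (2021), among others. Here such a comparison removes the matrix from the cover while the algorithm is unchanged and all steps share their trajectories. We have not seen it used in this way.

More recent work on risk-sensitive offline RL analyzes other algorithms, for optimized certainty equivalents (Wang et al., 2026) and for discounted tabular MDPs (Bahrami et al., 2026).

## 2 Preliminaries

**Linear MDP.** Consider an episodic MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$ and fixed initial state $s_1$. For a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$, the rewards and transitions are
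$$r_h(s,a)=\phi(s,a)^\top\theta_h\in[0,1],\qquad \mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot),$$
where $\|\theta_h\|\le\sqrt d$ and $\int\|\mu_h(s)\|\,ds\le\sqrt d$.

We write $\mathbb P_hf$, $\mathrm{Var}_hf$ and $\mathrm{sd}_hf$ for the mean, variance and standard deviation of $f(s_{h+1})$ given $(s_h,a_h)$. Also, $\|x\|_A=\sqrt{x^\top Ax}$, and $\{x\}_I$ is $x$ clipped to the interval $I$. Inequalities between functions are pointwise, and distances between functions are in the supremum norm. As usual, the functions that appear are assumed measurable and greedy actions are assumed to exist.

**Value Function and Optimal Policy.** For $\beta\ne0$, let
$$V_h^\pi(s)=\frac1\beta\log\mathbb E_\pi\Big[e^{\beta\sum_{k=h}^Hr_k(s_k,a_k)}\,\Big|\,s_h=s\Big].$$
An optimal policy $\pi^*$ attains $V_h^*=\sup_\pi V_h^\pi$, and $\mathrm{SubOpt}(\pi)=V_1^*(s_1)-V_1^\pi(s_1)$. Throughout, $R=e^{|\beta|H}-1$.

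**Assumption 2.1 (Offline Dataset).** The dataset $\mathcal D$ consists of $K$ independent trajectories $(s_h^\tau,a_h^\tau,r_h(s_h^\tau,a_h^\tau))_{h\le H}$, $\tau\le K$, of a fixed behavior policy. We write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$.

**Assumption 2.2 (Data Coverage).** $\kappa=\min_h\lambda_{\min}\big(\mathbb E[\phi_h^1(\phi_h^1)^\top]\big)>0$.

Since $\|\phi\|\le1$, we have $\kappa\le1$.

## 3 Suboptimality Analysis of Risk-Sensitive RL

We first change variables so that the Bellman equation becomes affine, with a discount of at most one.

**Shifting and Scaling.** Let
$$S_h(x)=c_h(e^{\beta x}-1),\qquad c_h=\begin{cases}e^{\beta(h-1)}/R,&\beta>0,\\-e^{-\beta H}/R,&\beta<0.\end{cases}$$
The operator of Zhang et al. is $\mathbb S_hV=R\,S_h(V)$. The map $S_h$ increases from $[0,H+1-h]$ onto $[0,m_h]$, where $m_h=(e^{|\beta|H}-e^{|\beta|(h-1)})/R\le1$. On this domain,
$$\frac{|\beta|}R\le S_h'\le\frac{|\beta|e^{|\beta|H}}R\le\frac{|\beta|}{1-e^{-|\beta|}}\le e^{|\beta|}.\tag{1}$$

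For $r\in[0,1]$ and $y\in\mathbb R$, put
$$T_h(r,y)=S_h(r)+\rho(r)y,\qquad \rho(r)=e^{\beta r-\max\{\beta,0\}}\in(0,1].$$
Expanding gives $S_h(r+x)=T_h(r,S_{h+1}(x))$. Together with (1), this shows that
$$\text{for }y\in[0,m_{h+1}],\quad T_h(\cdot,y)\text{ takes values in }[0,m_h]\text{ and is }e^{|\beta|}\text{-Lipschitz}.\tag{2}$$

Let $f_h^\pi=S_h(V_h^\pi)$ and $f_h^*=S_h(V_h^*)$. Since $S_h(x)$ is affine in $e^{\beta x}$, we have $f_h^\pi(s)=\mathbb E_\pi[S_h(\sum_{k\ge h}r_k)\mid s_h=s]$. Hence
$$f_h^\pi=\mathbb E_{a\sim\pi_h}\,T_h(r_h,\mathbb P_hf_{h+1}^\pi).\tag{3}$$
The usual pessimism lemma applies to this recursion.

**Lemma 3.1.** *Given functions $y_k,b_k$ on $\mathcal S\times\mathcal A$, let $f_{H+1}=0$ and $f_k=\max_a\{y_k-b_k\}_{[0,m_k]}$, and let $\hat\pi_k$ be supported on the maximizers. Suppose that*
$$|y_k-T_k(r_k,\mathbb P_kf_{k+1})|\le b_k\tag{4}$$
*for $k=h,\dots,H$. Then $\|f_h^*-f_h\|_\infty\le2H\max_k\|b_k\|_\infty$. If $h=1$, then also*
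$$\mathrm{SubOpt}(\hat\pi)\le\frac{2R}{|\beta|}\sum_{k=1}^H\mathbb E_{\pi^*}[b_k(s_k,a_k)\mid s_1].\tag{5}$$

## 4 Algorithm

We recall the two algorithms of Zhang et al. (2024) and write them in a common form.

### 4.1 Risk-Sensitive Pessimistic Value Iteration

**Algorithm 1 (RSPVI).** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$:

1. Let $\Lambda_h=\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top+\lambda I$.
2. Let $\hat\theta_h=\Lambda_h^{-1}\sum_\tau\phi_h^\tau r_h(s_h^\tau,a_h^\tau)$ and $\hat w_h=\Lambda_h^{-1}\sum_\tau\phi_h^\tau\,\mathbb S_{h+1}\hat V_{h+1}(s_{h+1}^\tau)$.
3. With $\hat r_h=\{\phi^\top\hat\theta_h\}_{[0,1]}$ and $\Gamma_h=\gamma\|\phi\|_{\Lambda_h^{-1}}$, let
$$q_h=\begin{cases}e^{\beta(1-h)}\big[e^{\beta(\hat r_h-1)}(\phi^\top\hat w_h+e^{\beta h})-\Gamma_h\big],&\beta>0,\\ e^{\beta H}\big[e^{\beta\hat r_h}(e^{-\beta H}-\phi^\top\hat w_h)+\Gamma_h\big],&\beta<0.\end{cases}$$
4. Let $\hat Q_h=\{\beta^{-1}\log q_h\}_{[0,H+1-h]}$, where $\log q=-\infty$ for $q\le0$. Let $\hat\pi_h$ be greedy for $\hat Q_h$, and let $\hat V_h=\max_a\hat Q_h$.

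### 4.2 Variance-Aware RSPVI

**Algorithm 2 (VA-RSPVI).** The input includes an independent copy $\mathcal D^{\rm aux}$ of $\mathcal D$ and a floor $\underline\sigma\in(0,R]$.

1. Run Algorithm 1 on $\mathcal D^{\rm aux}$ with the parameters of Theorem 5.2, obtaining $\hat V^{\rm aux}$.
2. With the same data and ridge parameter, regress $(\mathbb S_{h+1}\hat V^{\rm aux}_{h+1})^j$ on the step-$h$ features to obtain $\hat\eta_h^{(j)}$, for $j=1,2$. Set
$$\hat\sigma_h^2=\max\Big\{\underline\sigma^2,\ \{\phi^\top\hat\eta_h^{(2)}\}_{[0,R^2]}-\big(\{\phi^\top\hat\eta_h^{(1)}\}_{[0,R]}\big)^2\Big\}.$$
3. Run Algorithm 1 on $\mathcal D$, dividing the $\tau$-th term of each sum by $\hat\sigma_h^2(s_h^\tau,a_h^\tau)$. Write $\Sigma_h$ for the weighted version of $\Lambda_h$.

The range of $\underline\sigma$ and the parameters of the auxiliary stage are implicit in the original statement. We take them as in the original proof (Zhang et al., 2024, Appendix D).

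**Common Form.** Let $\lambda_0=e^{-2|\beta|}$. The theorems use the values of $\lambda$ in the following table, which also defines a weight $v_h\in[\nu,1]$, a bonus scale $\alpha$ and a matrix $M_h$.

| | $\lambda$ | $v_h$ | $\nu$ | $\alpha$ | $M_h$ |
|---|---|---|---|---|---|
| Algorithm 1 | $\lambda_0$ | $1$ | $1$ | $\gamma/R$ | $\Lambda_h$ |
| Algorithm 2 | $\lambda_0/R^2$ | $\hat\sigma_h/R$ | $\underline\sigma/R$ | $\gamma$ | $R^2\Sigma_h$ |

With $v_h^\tau=v_h(s_h^\tau,a_h^\tau)$, both cases give $M_h=\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top/(v_h^\tau)^2+\lambda_0I$. Define
$$\hat{\mathbb P}_hf=\phi^\top M_h^{-1}\sum_\tau\frac{\phi_h^\tau f(s_{h+1}^\tau)}{(v_h^\tau)^2},\qquad b_h=\alpha\|\phi\|_{M_h^{-1}},\qquad f_h=S_h(\hat V_h).$$
Then $\Gamma_h=Rb_h$ and $\phi^\top\hat w_h=R\,\hat{\mathbb P}_hf_{h+1}$. For either sign of $\beta$, substitution gives $c_h(q_h-1)=y_h-b_h$, where $y_h=T_h(\hat r_h,\hat{\mathbb P}_hf_{h+1})$. Thus
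$$f_h=\max_a\{y_h-b_h\}_{[0,m_h]},\tag{6}$$
and both algorithms have the form required by Lemma 3.1.

## 5 Main Results

Fix $\delta\in(0,1)$ and let $\zeta=\log(8dHK/\delta)$. The theorems are numbered as in Zhang et al. (2024). Expectations under $\pi^*$ hold the data fixed, and constants are not optimized.

**Suboptimality Bounds for Algorithm 1.** The first bound needs no coverage.

**Theorem 5.1.** *Under Assumption 2.1, run Algorithm 1 with $\lambda=e^{-2|\beta|}$ and $\gamma=400\,d\sqrt\zeta\,R$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le800\,d\sqrt\zeta\;\frac{e^{|\beta|H}-1}{|\beta|}\sum_{h=1}^H\mathbb E_{\pi^*}\big[\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\mid s_1\big].$$

With coverage, a smaller bonus suffices.

**Theorem 5.2.** *Under Assumptions 2.1 and 2.2, suppose $K\ge10^4\zeta/\kappa^2$. Run Algorithm 1 with $\lambda=e^{-2|\beta|}$ and $\gamma=400\sqrt{d\zeta}\,R$. With probability at least $1-\delta$,*
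$$\mathrm{SubOpt}(\hat\pi)\le800\sqrt{d\zeta}\;\frac{e^{|\beta|H}-1}{|\beta|}\sum_{h=1}^H\mathbb E_{\pi^*}\big[\|\phi(s_h,a_h)\|_{\Lambda_h^{-1}}\mid s_1\big].$$

**Suboptimality Bound for Algorithm 2.** Let
$$\sigma_h^2=\max\{\underline\sigma^2,\mathrm{Var}_h(\mathbb S_{h+1}V_{h+1}^*)\},\qquad \Sigma_h^*=\sum_\tau\frac{\phi_h^\tau(\phi_h^\tau)^\top}{\sigma_h^2(s_h^\tau,a_h^\tau)}+\lambda I.$$

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, suppose*
$$K\ge3\cdot10^6\,\zeta\Big(\frac{dH^2}\kappa+\frac1{\kappa^2}\Big)\Big(\frac R{\underline\sigma}\Big)^4.$$
*Run Algorithm 2 with $\lambda=(e^{|\beta|(H+1)}-e^{|\beta|})^{-2}$ and $\gamma=400\sqrt{d\zeta}$. With probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le\frac{2400\sqrt{d\zeta}}{|\beta|}\sum_{h=1}^H\mathbb E_{\pi^*}\big[\|\phi(s_h,a_h)\|_{(\Sigma_h^*)^{-1}}\mid s_1\big].$$

**Comparison with Existing Results.** The conclusions are those of Zhang et al. (2024), and the last two hold under weaker hypotheses. Their Theorem 5.2 requires $K\ge\tilde\Omega(d^2H^2/\kappa+1/\kappa^2)$, whereas we need only the second term. Their Theorem 5.3 has $d^2H^2/\kappa$ in place of $dH^2/\kappa$. It also assumes $\xi(\underline\sigma^2)=O(d)$, where $\xi$ is the largest squared transition noise of $\mathbb S_{h+1}V_{h+1}^*$ relative to $\sigma_h^2$. We do not need this assumption.

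## 6 Theoretical Analysis

Call step $h$ *accurate* if $|\hat{\mathbb P}_hf_{h+1}-\mathbb P_hf_{h+1}|\le b_h/2$. Accuracy implies (4), so the task is to show that every step is accurate. We outline the three cases here and give the full proofs in the appendix.

### 6.1 Proof Sketch of Theorem 5.1

Given the state-action pairs at step $h$, the next states are independent. Hoeffding's inequality therefore controls the regression error for $e^{O(p\zeta)}$ fixed targets at once, with $\alpha$ of order $\sqrt{p\zeta}$. The function $f_{h+1}$ is determined by two vectors and one matrix, and rounding them gives $p=d^2$.

### 6.2 Proof Sketch of Theorem 5.2

We replace the matrix by its expectation instead of rounding it. Only the two vectors remain, so the same proof works with $p=d$. No estimate of $f_{h+1}-f_{h+1}^*$ is needed.

### 6.3 Proof Sketch of Theorem 5.3

The auxiliary run estimates $\sigma_h$ within a factor of three. We then repeat the previous argument with Bernstein's inequality in place of Hoeffding's. Under coverage each sample has little influence on the regression, so the summands are small without any condition on $\xi$.

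## 7 Conclusion

The three guarantees for RSPVI and VA-RSPVI follow from one union bound over rounded value estimates. The rate is $d$ when the bonus must be rounded and $\sqrt d$ when it can be frozen. The simplification relies on independent trajectories and does not address adaptively collected data.

# Appendix

## A Proof of Lemma 3.1

Let $k\ge h$ and $t_k=T_k(r_k,\mathbb P_kf_{k+1})$. By (4), $y_k-b_k$ lies in $[t_k-2b_k,t_k]$. By (2), $t_k\in[0,m_k]$, so $\{y_k-b_k\}_{[0,m_k]}$ also lies in $[t_k-2b_k,t_k]$. Subtracting from (3) and using that $\hat\pi_k$ is greedy,
$$f_k^{\hat\pi}-f_k\ge\mathbb E_{a\sim\hat\pi_k}\big[\rho(r_k)\,\mathbb P_k(f_{k+1}^{\hat\pi}-f_{k+1})\big],$$
$$f_k^*-f_k\le\mathbb E_{a\sim\pi_k^*}\big[2b_k+\rho(r_k)\,\mathbb P_k(f_{k+1}^*-f_{k+1})\big].$$
Since $0<\rho\le1$, backward induction gives
$$f_h\le f_h^{\hat\pi}\le f_h^*\le f_h+2\sum_{k=h}^H\mathbb E_{\pi^*}[b_k(s_k,a_k)\mid s_h=\cdot\,].$$
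This proves the first claim. For $h=1$, the bound $S_1'\ge|\beta|/R$ in (1) gives (5). ∎

## B Proof of Theorem 5.1

The conventions and lemmas of this section serve all three theorems. The lemmas are proved in Appendix E.

In each theorem $\alpha=400\sqrt{p\zeta}$, where $p=d^2$ for Theorem 5.1 and $p=d$ otherwise. The hypotheses also give $\nu\ge K^{-1/2}$. Set
$$\varepsilon=\frac{\alpha\nu}{32\sqrt K}\ge\frac1K.$$
For the weighted run of Algorithm 2 we condition on $\mathcal D^{\rm aux}$, so the functions $v_h$ are always deterministic.

We may assume that
$$e^{|\beta|}\le K^2.\tag{7}$$
Indeed, $1=\phi^\top\int\mu_h$ gives $\|\phi\|\ge d^{-1/2}$, and both $\Lambda_h$ and $R^2\Sigma_h^*$ are at most $2K^2I$. Each claimed bound is therefore at least $HR/(|\beta|K)\ge He^{|\beta|/2}/K$. If (7) fails, this exceeds $H\ge\mathrm{SubOpt}(\hat\pi)$.

**Lemma B.1.** *If step $h$ is accurate, then (4) holds for $k=h$.*

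**Lemma B.2 (Rounding).** *Let $h\le H$, and let $\mathcal B$ be a deterministic set of at most $e^{3p\zeta}$ functions on $\mathcal S\times\mathcal A$. There is a deterministic set $\mathcal G_h$ of at most $e^{22p\zeta}$ functions $\mathcal S\to[0,1]$ with the following property. Whenever $b_h$ is within $\varepsilon$ of $\mathcal B$, both $f_h$ and $f_h^2$ are within $4\varepsilon$ of $\mathcal G_h$.*

We always take $\mathcal G_{H+1}=\{0\}$.

**Lemma B.3 (Concentration).** *Let $\mathcal G_2,\dots,\mathcal G_{H+1}$ be deterministic sets, each of at most $e^{22p\zeta}$ functions $\mathcal S\to[0,1]$. With probability at least $1-\delta/4$, the following holds for all $h\le H$ and $g\in\mathcal G_{h+1}$. If either*

*(i) $v_h\equiv1$, or*

*(ii) $\mathrm{sd}_hg\le5v_h$ and $b_h\le\nu^2$,*

*then $|\hat{\mathbb P}_hf-\mathbb P_hf|\le b_h/2$ for every $f:\mathcal S\to[0,1]$ within $4\varepsilon$ of $g$.*

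**Proof of the theorem.** Here $\nu=1$ and $b_h=\alpha\|M_h^{-1/2}\phi\|$, with $\|M_h^{-1/2}\|_{\rm op}\le K^2$ by (7). Take a $1/(32\sqrt K)$-net of the operator-norm ball of radius $K^2$, of size at most $(1+64K^{5/2})^{d^2}\le e^{3p\zeta}$. Let $\mathcal B$ consist of the functions $\alpha\|B\phi\|$ with $B$ in this net.

Every $b_h$ is within $\varepsilon$ of $\mathcal B$. By Lemmas B.2 and B.3(i), all steps are accurate with probability at least $1-\delta/4$. Lemma B.1 and (5) give the bound. ∎

## C Proof of Theorem 5.2

Under coverage, $\mathcal B$ needs only one element. Let $\bar M_h=\mathbb EM_h$ and $\bar b_h=\alpha\|\phi\|_{\bar M_h^{-1}}$.

**Lemma C.1 (Freezing the bonus).** *Suppose Assumption 2.2 holds and $K\ge10^4\zeta/(\kappa^2\nu^4)$. With probability at least $1-\delta/4$, for all $h$,*
$$\|b_h-\bar b_h\|_\infty\le\varepsilon\qquad\text{and}\qquad\|b_h\|_\infty\le2\alpha/\sqrt{K\kappa}.$$

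*Proof.* Since $v_h\le1$, we have $\bar M_h\succeq K\kappa I$, so $\bar b_h\le\alpha/\sqrt{K\kappa}$. The matrices
$$\bar M_h^{-1/2}\Big(\frac{\phi_h^\tau(\phi_h^\tau)^\top}{(v_h^\tau)^2}+\frac{\lambda_0}KI\Big)\bar M_h^{-1/2},\qquad\tau\le K,$$
are independent and positive semidefinite. Their norms are at most $2/(K\kappa\nu^2)$, and their expectations sum to $I$. Apply the matrix Chernoff bound (Lemma F.2) with $\eta=\nu\sqrt\kappa/32$. Except with probability $2d\exp(-K\kappa^2\nu^4/6144)\le\delta/(4H)$,
$$(1-\eta)\bar M_h\preceq M_h\preceq(1+\eta)\bar M_h.$$
On this event $(1+\eta)^{-1/2}\bar b_h\le b_h\le(1-\eta)^{-1/2}\bar b_h$. As $\eta\le1/2$, we obtain $b_h\le2\bar b_h$ and
$$|b_h-\bar b_h|\le\eta\,\bar b_h\le\frac{\eta\alpha}{\sqrt{K\kappa}}=\varepsilon.$$
A union bound over $h$ completes the proof. ∎

**Proof of the theorem.** Apply Lemma B.2 at each step $h$ with $\mathcal B=\{\bar b_h\}$. By Lemmas C.1 and B.3(i), with probability at least $1-\delta/2$,
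$$|\hat{\mathbb P}_hf-\mathbb P_hf|\le\frac{b_h}2\le\frac\alpha{\sqrt{K\kappa}}\qquad\text{for all }h\text{ and }f\in\{f_{h+1},f_{h+1}^2\}.\tag{8}$$
In particular, all steps are accurate. Lemma B.1 and (5) give the bound. ∎

## D Proof of Theorem 5.3

In this section $\nu=\underline\sigma/R$. The hypothesis on $K$ allows us to apply Lemma C.1 to both runs, and it gives
$$\frac{2\alpha}{\sqrt{K\kappa}}\le\frac{\nu^2}{2H},\qquad4\varepsilon\le\nu.\tag{9}$$
Let $v_h^*=\sigma_h/R=\max\{\nu,\mathrm{sd}_hf_{h+1}^*\}$. We use the triangle inequality for standard deviations in the form $|\mathrm{sd}_hf-\mathrm{sd}_hg|\le\|f-g\|_\infty$.

**The Estimated Weights.** Primes denote quantities from the auxiliary run, so that
$$v_h^2=\max\Big\{\nu^2,\ \big\{\hat{\mathbb P}_h'\big((f_{h+1}')^2\big)\big\}_{[0,1]}-\big(\{\hat{\mathbb P}_h'f_{h+1}'\}_{[0,1]}\big)^2\Big\}.$$
With probability at least $1-\delta/2$, that run satisfies (8). By (9), both moment estimates then have error at most $\nu^2/4$. Hence $v_h^2$ is within $3\nu^2/4$ of $\max\{\nu^2,\mathrm{Var}_hf_{h+1}'\}$, and so $v_h$ is within $\nu$ of $\max\{\nu,\mathrm{sd}_hf_{h+1}'\}$.

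Lemmas B.1 and 3.1, with (9), also give $\|f_{h+1}'-f_{h+1}^*\|_\infty\le\nu$. Therefore $|v_h-v_h^*|\le2\nu$. Both weights are at least $\nu$, so
$$v_h^*/3\le v_h\le3v_h^*.\tag{10}$$

**The Weighted Run.** Fix an auxiliary dataset for which (10) holds, and construct $\mathcal G_h$ from $\mathcal B=\{\bar b_h\}$. The conclusions of Lemmas C.1 and B.3 hold together with probability at least $1-\delta/2$. The rest of the argument is deterministic on this event.

By (9), $b_h\le\nu^2/(2H)$ for every $h$. Suppose that all steps after $h$ are accurate, which is vacuous for $h=H$. Then $\|f_{h+1}-f_{h+1}^*\|_\infty\le\nu$ by Lemmas B.1 and 3.1. Choose $g\in\mathcal G_{h+1}$ within $4\varepsilon\le\nu$ of $f_{h+1}$. By (10),
$$\mathrm{sd}_hg\le v_h^*+2\nu\le5v_h.$$
Lemma B.3(ii) now shows that step $h$ is accurate. Thus all steps are accurate, and (5) holds.

Finally, (10) gives $\Sigma_h\succeq\Sigma_h^*/9$, so
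$$Rb_h=\alpha\|\phi\|_{\Sigma_h^{-1}}\le3\alpha\|\phi\|_{(\Sigma_h^*)^{-1}}.$$
Substituting into (5) proves the bound, with total failure probability at most $\delta$. ∎

## E Proof of Lemmas for Main Theorems

### E.1 Proof of Lemma B.1

The rewards are noiseless, so $\hat\theta_h-\theta_h=-\lambda_0M_h^{-1}\theta_h$. As $M_h\succeq\lambda_0I$, this gives
$$|\hat r_h-r_h|\le e^{-|\beta|}\sqrt d\,\|\phi\|_{M_h^{-1}}.$$
Compare both $y_h$ and $T_h(r_h,\mathbb P_hf_{h+1})$ with $T_h(\hat r_h,\mathbb P_hf_{h+1})$. By $\rho\le1$ and (2),
$$|y_h-T_h(r_h,\mathbb P_hf_{h+1})|\le|\hat{\mathbb P}_hf_{h+1}-\mathbb P_hf_{h+1}|+e^{|\beta|}|\hat r_h-r_h|\le\frac{b_h}2+\sqrt d\,\|\phi\|_{M_h^{-1}}\le b_h.\qquad∎$$

### E.2 Proof of Lemma B.2

Define
$$F_{\theta,w,b}=\sup_a\big\{T_h(\{\phi^\top\theta\}_{[0,1]},\phi^\top w)-b\big\}_{[0,m_h]}.$$
By (6), $f_h=F_{\theta,w,b}$ for $(\theta,w,b)=(\hat\theta_h,\hat w_h/R,b_h)$. Both vectors minimize a ridge objective with penalty $\lambda_0$, targets in $[0,1]$ and weights at most $\nu^{-2}\le K$. The objective at zero is at most $K^2$, so both vectors have norm at most $Ke^{|\beta|}\le K^3$.

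For $|y|\le K^3$, (1) and (7) give $|\partial_rT_h(r,y)|\le e^{|\beta|}+|\beta||y|\le2K^5$. Clipping and taking suprema do not increase distances. For vectors of norm at most $K^3$, it follows that
$$\|F_{\theta,w,b}-F_{\theta',w',b'}\|_\infty\le2K^5\|\theta-\theta'\|+\|w-w'\|+\|b-b'\|_\infty.$$

Take a $1/(3K^6)$-net $\mathcal N$ of the ball of radius $K^3$, of size at most $(1+6K^9)^d\le e^{9d\zeta}$. Let $\mathcal G_h$ consist of all $F_{\theta,w,b}$ with $\theta,w\in\mathcal N$ and $b\in\mathcal B$, together with their squares. Its size is at most $2e^{18d\zeta+3p\zeta}\le e^{22p\zeta}$.

If $b_h$ is within $\varepsilon$ of $\mathcal B$, then $f_h$ is within $1/K+\varepsilon\le2\varepsilon$ of one such $F$. Consequently $f_h^2$ is within $4\varepsilon$ of $F^2$. ∎

### E.3 Proof of Lemma B.3

Fix $h$ and put
$$z_\tau=\frac{M_h^{-1/2}\phi_h^\tau}{v_h^\tau},\qquad X(f)=\sum_\tau z_\tau\,\frac{f(s_{h+1}^\tau)-\mathbb P_hf(s_h^\tau,a_h^\tau)}{v_h^\tau}.$$
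For $f:\mathcal S\to[0,1]$, we have $\mathbb P_hf=\phi^\top w_f$, where $w_f=\int f\mu_h$ has norm at most $\sqrt d$. Hence
$$|\hat{\mathbb P}_hf-\mathbb P_hf|=\big|\phi^\top M_h^{-1/2}\big(X(f)-\lambda_0M_h^{-1/2}w_f\big)\big|\le\big(\|X(f)\|+\sqrt d\big)\|\phi\|_{M_h^{-1}}.$$
Since $\sum_\tau z_\tau z_\tau^\top\preceq I$, the matrix with columns $z_\tau$ has operator norm at most one. If $\|f-g\|_\infty\le4\varepsilon$, then
$$\|X(f)-X(g)\|\le8\varepsilon\sqrt K/\nu=\alpha/4.$$
Also $\sqrt d\le\alpha/20$. It therefore suffices to show that $\|X(g)\|\le\alpha/5$.

Let $\mathcal U$ be a $1/2$-net of the unit ball, of size at most $5^d$, so that $\|x\|\le2\max_{u\in\mathcal U}u^\top x$. Condition on $(s_h^\tau,a_h^\tau)_{\tau\le K}$. This fixes the $z_\tau$ and determines which $g$ satisfy (i) or (ii). The next states are conditionally independent, with laws $\mathbb P_h(\cdot\mid s_h^\tau,a_h^\tau)$. Thus, for $u\in\mathcal U$, the variable $u^\top X(g)$ is a sum of independent centered terms, and $\sum_\tau(u^\top z_\tau)^2\le1$.

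In case (i), the $\tau$-th term lies in an interval of length $|u^\top z_\tau|$. Hoeffding's inequality gives
$$\Pr\big(u^\top X(g)>\alpha/10\big)\le e^{-\alpha^2/50}.$$
In case (ii), the variances sum to at most $25$, and each term has absolute value at most $\|\phi_h^\tau\|_{M_h^{-1}}/\nu^2\le1/\alpha$. Bernstein's inequality gives
$$\Pr\big(u^\top X(g)>\alpha/10\big)\le\exp\Big(-\frac{\alpha^2/100}{2(25+1/30)}\Big).$$

Both bounds are at most $e^{-\alpha^2/6400}=e^{-25p\zeta}$. Sum over $u$ and $g$, remove the conditioning, and sum over $h$. The failure probability is at most $H5^de^{-3p\zeta}\le He^{-2\zeta}\le\delta/4$. ∎

## F Additional Technical Lemmas

**Lemma F.1 (Hoeffding and Bernstein; Boucheron et al., 2013, Chapter 2).** *Let $X_1,\dots,X_K$ be independent centered real random variables, and let $t>0$. If $X_\tau$ lies in an interval of length $\ell_\tau$, then*
$$\Pr\Big(\sum_\tau X_\tau>t\Big)\le\exp\Big(-\frac{2t^2}{\sum_\tau\ell_\tau^2}\Big).$$
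*If $|X_\tau|\le L$ and $\sum_\tau\mathbb EX_\tau^2\le V$, then*
$$\Pr\Big(\sum_\tau X_\tau>t\Big)\le\exp\Big(-\frac{t^2}{2(V+Lt/3)}\Big).$$

**Lemma F.2 (Matrix Chernoff; Tropp, 2012, Theorem 1.1).** *Let $Y_1,\dots,Y_K$ be independent positive semidefinite $d\times d$ matrices with $\|Y_\tau\|_{\rm op}\le L$ and $\sum_\tau\mathbb EY_\tau=I$. For $\eta\in(0,1)$,*
$$\Pr\Big(\Big\|\sum_\tau Y_\tau-I\Big\|_{\rm op}>\eta\Big)\le2d\,e^{-\eta^2/(3L)}.$$

**Lemma F.3 (Volume bound).** *A ball of radius $r$ in an $n$-dimensional normed space contains a $t$-net of size at most $(1+2r/t)^n$.*

To see this, take a maximal $t$-separated subset of the ball. The open balls of radius $t/2$ around its points are disjoint and lie in a ball of radius $r+t/2$.
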